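# Skorokhod embedding and stopped sums in free probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of free variables and free Brownian motion stopped at a non-commutative stopping time, which compresses the increments by a decreasing adapted family of projections. We prove a free Skorokhod embedding theorem: in the ultrapower of the filtration, every centered probability measure is the law of stopped free Brownian motion. Some enlargement of the filtration is necessary, since no two-point law can be embedded by a stopping time of the filtration generated by the Brownian motion. In this sense free Brownian motion has no exit time from a bounded interval in its own filtration, and the associated Cuculescu projections have no continuous-time limit. For free identically distributed summands with mean zero and variance one, the limit laws of $L^2$-bounded normalized stopped sums are exactly the centered laws with finite variance. This last result needs no enlargement.

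## 1. Introduction

Let $\{Y_k\}$ be independent and identically distributed, with mean zero and variance one. The limit theory of $Y_1+\dots+Y_N$ depends on how the random index $N$ is related to the summands. An independent index leads to scale mixtures of Gaussian laws [Rob48]. An index that is asymptotically constant after scaling preserves the central limit theorem [Ans52]. A stopping time can produce every centered law with finite variance. The reason is the following theorem, proved by Skorokhod [Sko65] with an auxiliary randomization and by Dubins [Dub68] without it; see the survey [Obl04].

**Theorem 1.1.** *Let $B$ be a Brownian motion and $\mu$ a probability measure with mean zero. There is a stopping time $T$ of the filtration of $B$ such that $(B_{T\wedge t})$ is uniformly integrable and $B_T$ has law $\mu$. Moreover $\mathbb E T=\int x^2\,d\mu$.*

Bose and Vishwakarma [BV26] obtained versions of the results of Robbins and Anscombe for free summands. Their index is an ordinary random variable, independent of the summands. For centered summands their limits are scale mixtures of semi-circle laws [BV26, Corollary 4.5]. We consider the remaining case, in which the index is determined by the summands. It must then be an operator, and in general it does not commute with them.

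Stopping times given by adapted families of projections go back to [Hud79, BL86, PS87]; see also [Luc02, Bel13]. In discrete time, Cuculescu's projections [Cuc71] play the role of a first exit time. Free stochastic calculus was developed in [BS98], and [JKN26] proves well-posedness of free stochastic differential equations under local Lipschitz assumptions. We know of no earlier embedding theorem for free Brownian motion. The step-by-step classical constructions are not available, because different parts of the spectrum cannot be run separately (Example 7.2).

Section 2 recalls the tools that we need, and Section 3 defines stopped sums and stopped free Brownian motion. Section 4 states the three main results.

- Theorem 4.1 embeds every centered law in free Brownian motion, after the filtration is replaced by its ultrapower.
- Theorem 4.2 identifies all limit laws of $L^2$-bounded normalized stopped sums of free identically distributed variables with mean zero and variance one.
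- Theorem 4.3 shows that the free analogue of Dubins' theorem is false. In the filtration of the free Brownian motion itself, no two-point law can be embedded.

The first two are proved in Section 5. The stopping rule combines Cuculescu's construction with the idea of Rost's filling scheme [Ros71]. The third is proved in Section 6, by showing that an exit time would be unstable under arbitrarily small perturbations of the driving noise. The use of such perturbations to rule out strong solutions comes from [Tsi97, LR04]. Section 7 contains examples.

## 2. Preliminaries

**Filtrations.** Throughout, $\mathcal A$ is a von Neumann algebra with a faithful normal tracial state $\varphi$. A filtration is an increasing family of von Neumann subalgebras $\mathcal A_t$, with conditional expectations $E_t$. An algebra is *diffuse* if it has no minimal projection. A probability measure is *centered* if it has a finite first moment and mean zero. We write $d_W$ for the $L^1$-Wasserstein distance and $|\lambda|$ for the total variation of a measure $\lambda$. Divided differences are denoted by $f[x_0,\dots,x_k]$.

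**Free Brownian motion.** This is an adapted self-adjoint process $S$ with $S_0=0$, such that $S_t-S_s$ is a centered semi-circle variable of variance $t-s$, free from $\mathcal A_s$. Its own filtration is $\mathcal F_t=W^*(S_s:s\le t)$. We use three facts from [BS98], valid for adapted step processes. The first two are

$$\Big\|\int a_t\,dS_t\,b_t\Big\|_2^2=\int\|a_t\|_2^2\|b_t\|_2^2\,dt,\qquad \Big\|\int a_t\,dS_t\,b_t\Big\|\le 3\Big(\int\|a_t\|^2\|b_t\|^2dt\Big)^{1/2}.\tag{2.1}$$

The third is Itô's formula for polynomials, with the rule $dS\,a\,dS=\varphi(a)\,dt$.

**Ultrapowers.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The tracial ultrapower $\mathcal A^{\mathcal U}$ contains $\mathcal A$ and is filtered by $(\mathcal A_t^{\mathcal U})$. Freeness is a condition on moments, so $S$ remains a free Brownian motion for this filtration. For earlier uses of ultraproducts of continuous filtrations, see [JP14, Jek26].

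## 3. Stopped sums and stopped Brownian motion

Let $a_k\in L^2(\mathcal A_k)$ be self-adjoint, centered and free from $\mathcal A_{k-1}$, and put $\mathcal S_k=a_1+\dots+a_k$. A *stopping index* is an operator $N$ with spectrum in $\mathbb N\cup\{0\}$ such that $q_k=1_{[k,\infty)}(N)\in\mathcal A_{k-1}$. For bounded $N$, define

$$\mathcal S_N=\sum_{k\ge1}q_ka_kq_k=\sum_{i,j}p_i\,\mathcal S_{i\wedge j}\,p_j,\qquad p_j=1_{\{j\}}(N).\tag{3.1}$$

For an index that commutes with the summands, this formula gives the random sum of [BV26]. If $N$ commutes with $\mathcal S_N$, it gives the doubly stopped sum $\sum_jp_j\mathcal S_jp_j$. The terms $q_ka_kq_k$ are martingale differences, and freeness gives

$$\|\mathcal S_N\|_2^2=\sum_k\varphi(q_k)^2\varphi(a_k^2).\tag{3.2}$$

A *stopping time* is a positive self-adjoint operator $T$, affiliated with $\mathcal A$, such that $q_t=1_{[t,\infty)}(T)\in\mathcal A_t$ for all $t$. Any decreasing adapted family of projections with $\varphi(q_t)\to0$ defines one, after a change at countably many times. Put

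$$S_{T\wedge t}=\int_0^tq_s\,dS_s\,q_s .$$

The Riemann sums of mesh $h$ are within $\sqrt h$ of this integral in $L^2$, uniformly in $T$, because $\|q_s\otimes q_s-q_u\otimes q_u\|_2^2=\varphi(q_s)^2-\varphi(q_u)^2$ for $s\le u$. They are also uniformly bounded in norm. Hence (2.1) and Itô's formula extend to these integrals. In particular $S_{T\wedge t}$ is a martingale, and for $s\le t$,

$$\|S_{T\wedge t}\|_2^2=\int_0^t\varphi(q_u)^2du,\qquad \|S_{T\wedge t}-S_{T\wedge s}\|\le3\sqrt{t-s},\qquad (S_{T\wedge t}-S_{T\wedge s})(1-q_s)=0.\tag{3.3}$$

We say that $T$ *embeds* $\mu$ if $S_{T\wedge t}$ converges in $L^1$, as $t\to\infty$, to a variable $S_T$ with law $\mu$. Such a $\mu$ is necessarily centered.

Embedding a two-point law amounts to stopping on leaving an interval. For $a<0<b$, consider the *exit equation*

$$X_t=\int_0^t1_{(a,b)}(X_s)\,dS_s\,1_{(a,b)}(X_s),\qquad a\le X_t\le b.\tag{3.4}$$

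**Lemma 3.1.** *If $T$ embeds the centered law on $\{a,b\}$, then $X_t=S_{T\wedge t}$ solves (3.4), and $q_t=1_{(a,b)}(X_t)$ for all but countably many $t$. Conversely, if $X$ is an adapted solution of (3.4), then $1_{(a,b)}(X_t)$ defines a stopping time that embeds this law. In both cases $1_{\{a\}}(X_t)$ and $1_{\{b\}}(X_t)$ increase with $t$.*

*Proof.* In both cases $X$ is a martingale with $a\le X_t\le b$. Let $p=1_{\{a\}}(X_t)$ and $u\ge t$. Then $\varphi(p(X_u-a))=0$, so $X_up=ap$. The same holds at $b$. This proves the last statement. The converse statement follows, since (3.3) and boundedness force the trace of $1_{(a,b)}(X_t)$ to tend to $0$.

Now let $T$ embed the law. By (2.1),
$$0=\|(X_u-X_t)p\|_2^2=\int_t^u\varphi(q_s)\varphi(q_sp)\,ds.$$
With the same identity at $b$, this gives $q_s\le1_{(a,b)}(X_t)$ for $s>t$. Let $w(x)=(x-a)(b-x)$. By (3.3),
$$(1-q_t)w(X_t)(1-q_t)=(1-q_t)w(S_T)(1-q_t)=0.$$
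Since $w(X_t)\ge0$, we get $1_{(a,b)}(X_t)\le q_t$. ∎

## 4. Embedding theorems

**Theorem 4.1.** *Let $S$ be a free Brownian motion for $(\mathcal A_t)$. Every centered probability measure $\mu$ is embedded by a stopping time $T$ of $(\mathcal A_t^{\mathcal U})$ that commutes with $S_T$. Moreover,*
$$\int x^2\,d\mu=\int_0^\infty\varphi(q_t)^2\,dt\in[0,\infty].$$

The right side is the mean of the minimum of two independent random variables distributed as $T$. It replaces $\mathbb ET$ in Theorem 1.1.

**Theorem 4.2.** *Let $\{a_k\}$ be free, identically distributed and self-adjoint, with mean zero and variance one, and let $\mathcal A_k=W^*(a_1,\dots,a_k)$. The following are equivalent for a probability measure $\mu$.*

*(i) There are bounded stopping indices $N_n$ such that $\mathcal S_{N_n}/\sqrt n$ is bounded in $L^2$ and its law converges weakly to $\mu$.*

*(ii) $\mu$ is centered and has finite variance.*

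*In (i), $N_n$ can be chosen to commute with $\mathcal S_{N_n}$.*

By (3.2), the $L^2$ bound in (i) makes the laws of $N_n/n$ tight. Theorem 4.2 uses no enlargement of the filtration. The next result shows that Theorem 4.1 needs one.

**Theorem 4.3.** *No stopping time of $(\mathcal F_t)$ embeds a measure supported on exactly two points.*

Lemma 3.1 and Theorems 4.1 and 4.3 give the following at once.

**Corollary 4.1.** *For all $a<0<b$, the exit equation (3.4) has a solution adapted to $(\mathcal A_t^{\mathcal U})$, and has no solution adapted to $(\mathcal F_t)$.*

For $a<0<b$ and $h>0$, the Cuculescu projections of $S$ are $q^h_1=1$ and $q^h_{k+1}=q^h_k\,1_{[a,b]}(q^h_kS_{kh}q^h_k)$.

**Corollary 4.2.** *There is no sequence $h_n\to0$ along which $q^{h_n}_{\lceil t/h_n\rceil}$ converges in $L^2$ for almost every $t$.*

This is proved at the end of Section 5. We do not determine which other laws can be embedded in $(\mathcal F_t)$.

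## 5. Proofs of Theorems 4.1 and 4.2

The rule is to stop the eigenvalues from the outside inwards, while filling the target from the origin outwards.

**Proposition 5.1.** *Let $\mathcal B_0\subset\dots\subset\mathcal B_J$ be a filtration with $\mathcal B_1$ diffuse. Let $d_k\in L^2(\mathcal B_k)$ be self-adjoint, centered and free from $\mathcal B_{k-1}$. Let $\mu\neq\delta_0$ be centered, let $R,\varepsilon>0$, and put*
$$e=\varepsilon+\Big(\sum_{k\le J}\varphi\big((|d_k|-\varepsilon)_+^2\big)\Big)^{1/2},\qquad s^2=\sum_{k\le J}\varphi(d_k^2).$$
*There are projections $1=q_1\ge\dots\ge q_J$, with $q_k\in\mathcal B_{k-1}$, such that $X=\sum_kq_kd_kq_k$ commutes with every $q_k$, lies within $L^2$-distance $e$ of a self-adjoint element of norm at most $R$, and satisfies*
$$d_W(\operatorname{law}X,\mu)\le2e+\frac{4R(R+e)}{s}+2\int(|x|-R)_+\,d\mu .$$

*Proof.* Let $Q$ be the quantile function of $\mu$, truncated to $[-R,R]$. Extend it to $\mathbb R$ by its limits at $0$ and $1$. Put $u_0=\mu(-\infty,0)$. For $u\ge0$, let $b_\pm(u)$ be the right-continuous version of $Q(u_0\pm u)$. Then $b_+\ge0$ is non-decreasing and $b_-\le0$ is non-increasing.

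We construct projections $q_{k+1}$, numbers $l_k,r_k\ge0$ and operators $Y_k$ in the corner of $q_{k+1}$ such that
$$\varphi(q_{k+1})=1-l_k-r_k,\qquad b_-(l_k)q_{k+1}\le Y_k\le b_+(r_k)q_{k+1}.\tag{5.1}$$
Start with $q_1=1$, $Y_0=0$ and $l_0=r_0=0$.

At step $k$, put $Z_k=Y_{k-1}+q_kd_kq_k$ and $m=\varphi(q_k)$. The algebra $q_k\mathcal B_kq_k$ is diffuse. So it contains a trace-preserving copy of $L^\infty(0,m)$ in which $Z_k$ is represented by a non-increasing function $z$. By monotonicity, the sets
$$\{u:z(u)>b_+(r_{k-1}+u)\},\qquad\{u:z(u)<b_-(l_{k-1}+m-u)\}$$
are an initial and a final subinterval of $(0,m)$. They are disjoint, because $z>0$ on the first and $z<0$ on the second. Add their lengths to $r_{k-1}$ and $l_{k-1}$ to obtain $r_k$ and $l_k$. Let $q_{k+1}$ be the indicator of the remaining interval, and put $Y_k=q_{k+1}Z_k$ and $p_k=q_k-q_{k+1}$. Right-continuity of $b_\pm$ gives (5.1). By induction,
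$$X=\sum_{k\le J}p_kZ_k+Y_J,$$
so $X$ commutes with all the $q_k$.

Let $\xi_k$ equal $b_+(r_{k-1}+u)$ on the first interval, $b_-(l_{k-1}+m-u)$ on the second, and zero elsewhere. On the first interval, $0\le z-\xi_k\le z-b_+(r_{k-1})$. Also $Z_k\le b_+(r_{k-1})q_k+q_kd_kq_k$. The min-max principle, applied at both ends, gives
$$\varphi\big((|p_kZ_k-\xi_k|-\varepsilon)_+^2\big)\le\varphi\big((|d_k|-\varepsilon)_+^2\big).$$
Hence $\xi=\sum_k\xi_k+Y_J$ satisfies $\|\xi\|\le R$ and $\|X-\xi\|_2\le e$, and it commutes with $X$. By (3.2), $\varphi(q_{J+1})\le(R+e)/s$.

On $1-q_{J+1}$, the distribution of $\xi$ is the image under $Q$ of Lebesgue measure on $(u_0-l_J,u_0+r_J)$. Let $\vartheta=u_0-l_J$, and let $U$ be uniform on $(0,1)$. Then
$$d_W\big(\operatorname{law}X,\operatorname{law}Q(U+\vartheta)\big)\le\Delta:=e+2R(R+e)/s .$$
Since $\varphi(X)=0$, this gives $|\mathbb EQ(U+\vartheta)|\le\Delta$. The law of $Q(U)$ is within $\Delta'=\int(|x|-R)_+d\mu$ of $\mu$, so $|\mathbb EQ(U)|\le\Delta'$. Finally, $Q(U+\vartheta)-Q(U)$ has constant sign. Its $L^1$-norm is therefore at most $\Delta+\Delta'$, and the triangle inequality completes the proof. ∎

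**Proof of Theorem 4.2.** That (i) implies (ii) follows from uniform integrability and Fatou's lemma.

For the converse, it suffices to treat compactly supported $\mu\ne\delta_0$ and to obtain convergence of the second moments as well. A diagonal argument then gives the general case.

The largest atom of a free convolution has mass $(m_1+m_2-1)_+$, where $m_1,m_2$ are the largest atom masses of the factors [BeV98]. So $\mathcal S_{k_0}$ has no atoms for some $k_0$, and $\mathcal A_{k_0}$ is diffuse. Apply Proposition 5.1 with
$$d_1=\mathcal S_{k_0}/\sqrt n,\qquad d_k=a_{k_0+k-1}/\sqrt n\quad(k\ge2),$$
and with $[-R,R]$ containing the support of $\mu$. Here
$$e\le\varepsilon+\Big(\frac{k_0}n+\frac Jn\,\varphi\big(a_1^21_{|a_1|>\varepsilon\sqrt n}\big)\Big)^{1/2}.$$
If $\varepsilon\to0$ and $J/n\to\infty$ slowly enough, then $e\to0$ and $s\to\infty$. Take $N_n=k_0-1+\sum_{k\le J}q_k$. The laws converge to $\mu$. The second moments converge because $X$ is within $e$ of an element bounded by $R$. ∎

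**Proof of Theorem 4.1.** Assume $\mu\neq\delta_0$, and take any sequence $h=h_n\to0$. Apply Proposition 5.1 to $d_k=S_{kh}-S_{(k-1)h}$, with $\varepsilon=e=2\sqrt h$, $R=n$ and $Jh\ge n^6$.

Put $q^n_t=q_k$ for $t\in((k-1)h,kh]$, and $q^n_t=0$ for $t>Jh$. This defines stopping times $T_n$ of $(\mathcal A_t)$ such that $X^n=S_{T_n}$ commutes with $T_n$ and $d_W(\operatorname{law}X^n,\mu)\to0$. In particular, $(X^n)$ is uniformly integrable.

Let $X^n_t=S_{T_n\wedge t}=E_tX^n$. By (3.3),
$$t\,\varphi(q^n_t)^2\le\|X^n_t\|_2^2\le\|X^n_t\|\,\|X_t^n\|_1\le3\sqrt t\,\|X^n\|_1 .$$
So $\varphi(q^n_t)\to0$ as $t\to\infty$, uniformly in $n$. The difference $X^n-X^n_t$ lies in the corner of $q^n_t$. Hence
$$\sup_n\|X^n-X^n_t\|_1\le2\sup_n\varphi(q^n_t|X^n|)\longrightarrow0\qquad(t\to\infty).\tag{5.2}$$

The projections $q_t=(q^n_t)_{\mathcal U}\in\mathcal A_t^{\mathcal U}$ define a stopping time $T$. The Riemann sums converge uniformly over all stopping times, so $S_{T\wedge t}=(X^n_t)_{\mathcal U}$. By (5.2), this converges in $L^1$ to some $S_T$. The Cauchy transform of a self-adjoint variable is Lipschitz for the $L^1$-norm, so (5.2) also shows that $S_T$ has law $\mu$.

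For $s\le t$, the variable $X^n_t=E_tX^n$ commutes with $q^n_s$. Therefore $S_T$ commutes with $T$. The variance identity follows from (3.3) and $S_{T\wedge t}=E_tS_T$. ∎

**Proof of Corollary 4.2.** For the centered law on $\{a,b\}$ and large $R$, we have $b_-\equiv a$ and $b_+\equiv b$. The projections of Proposition 5.1 are then those of Cuculescu. If they converged in $L^2$ for almost every $t$, the stopping time constructed above would be a stopping time of $(\mathcal F_t)$. This contradicts Theorem 4.3. ∎

## 6. Proof of Theorem 4.3

Suppose that a stopping time of $(\mathcal F_t)$ embeds a two-point law. We apply the same rule to a slightly perturbed Brownian motion and compare the two stopped processes. Mass that is stopped in only one of them makes their increments differ. This difference in turn creates more mass that is stopped in only one of them. Near the boundary the cycle is so fast that the distance between the processes reaches a fixed size, however small the perturbation.

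Constants $c,C>0$ may change from line to line. They never depend on the size of the perturbation.

### The exit process

By scaling, assume $b-a=1$. Put $I=(0,1)$, $x_0=-a$ and $X_t=x_0+S_{T\wedge t}$. By (3.3) and Lemma 3.1, for a small $t_0>0$ the variable $X_{t_0}$ equals $x_0+S_{t_0}$ and has spectrum in $I$. **From now on, time is measured from $t_0$.**

Let $\rho_t$ be the restriction to $I$ of the law of $X_t$. Thus $\rho_0$ is a probability measure with bounded density. Define a measure $K$ on $(0,\infty)\times\{0,1\}$ by $K((0,t]\times\{b\})=\varphi(1_{\{b\}}(X_t))$, and put $K^0=K(\cdot\times\{0\})$. Set
$$m_t=|\rho_t|,\qquad L_tf(x)=\int f[x,x,w]\,\rho_t(dw),\qquad M_t(\delta)=\int\frac{\rho_t(dw)}{w+\delta}.$$

By Itô's formula, the drift of $f(X_t)$ is $q_tL_tf(X_t)$. Hence, for time-dependent $f$,
$$\rho_t(f_t)+\int_{(s,t]\times\{0,1\}}f\,dK=\rho_s(f_s)+\int_s^t\rho_u(\partial_uf+L_uf)\,du.\tag{6.1}$$
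We record that
$$L_tx=0,\qquad L_tx^2=m_t,\qquad L_t(x+\delta)^{-1}=M_t(\delta)(x+\delta)^{-2}.\tag{6.2}$$

For $\operatorname{Im}z>0$, let $z_{s,t}$, $s\le t$, solve
$$\partial_sz_{s,t}=\int\frac{\rho_s(dw)}{z_{s,t}-w},\qquad z_{t,t}=z.$$
The imaginary part increases as $s$ decreases, and $(\partial_s+L_s)(z_{s,t}-x)^{-1}=0$.

**Lemma 6.1.** *The $\rho_t$ have uniformly bounded densities. Consequently $M_t(\delta)\le C\log(1+1/\delta)$ and $K((t,t+h]\times\{0,1\})\le C\sqrt h$.*

*Proof.* Apply (6.1) to the positive function $\operatorname{Im}(x-z_{s,t})^{-1}$. This gives
$$\int\operatorname{Im}\frac1{x-z}\,\rho_t(dx)\le\int\operatorname{Im}\frac1{x-z_{0,t}}\,\rho_0(dx)\le C,$$
which is the density bound. The bound on $K$ follows from it, from $\|X_{t+h}-X_t\|\le3\sqrt h$ and from the min-max principle. ∎

The total masses of $K$ at $0$ and $1$ are $1-x_0$ and $x_0$. Fix $t_*$ with $K^0(0,t_*]=(1-x_0)/2$. Then $m_t\ge(1-x_0)/2$ on $[0,t_*]$. Also fix $t_1\in(0,t_*)$ with $K^0(t_1,t_*]>0$.

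### An associated Markov process

The maps $z\mapsto z_{s,t}$ send the upper half-plane to itself, satisfy $z_{s,t}=z+O(1/z)$, and compose as a flow. As in [Bia98, FHS20], the formula
$$\int\frac{P_{s,t}(x,dy)}{z-y}=\frac1{z_{s,t}-x}$$
defines Feller transition kernels with generator $L_t$. Let $(x_t)$ be the corresponding right-continuous Markov process. We need two properties.

First,
$$(P_{s,t}f)[x_0,\dots,x_k]=\int f[y_0,\dots,y_k]\prod_iP_{s,t}(x_i,dy_i).$$
For $f=(z-\cdot)^{-1}$ both sides equal $\prod_i(z_{s,t}-x_i)^{-1}$, and the general case follows by density. Thus $P_{s,t}$ does not increase the supremum norm of any derivative. The same is true of $P_{s,t}\otimes P_{s,t}$.

Second, for $x\in[0,1]$, the measure $P_{s,s+h}(x,\cdot)$ is supported in $[-\sqrt{2h},1+\sqrt{2h}]$. Indeed, for real $z$ outside this interval, the squared distance from the solution to $[0,1]$ decreases at rate at most $2$. So $z_{s,s+h}$ extends analytically there, with real values outside $[0,1]$. By right-continuity, the process therefore leaves $I$ without overshoot.

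Let $d\in\{1,2\}$ and $D=I^d$. Run $d$ independent copies of the process, with generator $\mathcal L_t$, and let $\zeta$ be the exit time from $D$.

Fix $t'\le t_*$. A *test function* is a Lipschitz map $\Phi:[0,t']\to C^6(\bar D)$ with $\Phi_{t'}=0$. A *flow with error $e$* consists of

- a bounded measurable family of positive measures $\omega_t$ on $D$,
- a finite positive measure $\mathrm{Src}$ on $[0,t')\times D$,
- a finite signed measure $\mathrm{Snk}$ on $[0,t')\times\partial D$,

such that for all test functions
$$\Big|\mathrm{Snk}(\Phi)-\mathrm{Src}(\Phi)-\int_0^{t'}\omega_t(\partial_t\Phi+\mathcal L_t\Phi)\,dt\Big|\le e\sup_t\|\Phi_t\|_{C^6}.\tag{6.3}$$
The process started from $\mathrm{Src}$ and killed at $\zeta$ gives a flow with error $0$. The next lemma says that every flow with small error is close to this one. We write $\|\cdot\|_{(\alpha)}$ for the $\alpha$-Hölder norm.

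**Lemma 6.2.** *For each $\alpha\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. Let $g$ be $\alpha$-Hölder on $[0,\infty)\times\partial D$ and vanish for $t\ge t'$. Put $u_g(s,x)=\mathbb E_{s,x}g(\zeta,x_\zeta)$.*

*(i) $\|u_g\|_{(\gamma)}\le C\|g\|_{(\alpha)}$ on $[0,t']\times\bar D$.*

*(ii) If a flow has $|\mathrm{Src}|+|\mathrm{Snk}|\le B$ and error $e\le B$, then*
$$|\mathrm{Snk}(g)-\mathrm{Src}(u_g)|\le C\|g\|_{(\alpha)}B(e/B)^\gamma .$$

*(iii) If $e=0$, then $\omega_t\,dt$ is the occupation measure on $[0,t')$ of the killed process started from $\mathrm{Src}$.*

*The constants do not depend on $t'$.*

*Proof.* Suppose first that $g$ is smooth on $\mathbb R\times\mathbb R^d$, vanishes for $t\ge t'$, and has $\|g\|_{C^8}\le1$. For small $h$, choose a smooth $0\le\chi\le1$ supported in $D$, equal to $1$ on $[h,1-h]^d$, with $k$-th derivatives $O(h^{-k})$.

For $a\in(0,h)$, define $u^a$ backwards from $u^a_{t'}=0$. Between the times of the grid $a+h\mathbb Z$ it solves $(\partial_t+\mathcal L_t)u^a=0$. At grid times,
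$$u^a_{t-}=\chi u^a_t+(1-\chi)g_t .$$
Then $\|u^a_t\|_{C^k}\le Ch^{-2k}$ for $k\le8$. To see this, use induction on $k$. The evolution does not increase the derivatives of order $k$, and each of the $O(1/h)$ grid times adds $O(h^{1-2k})$.

We have $u^a(s,x)=\mathbb E_{s,x}g(\zeta^a,x_{\zeta^a})$. Here $\zeta^a$ stops the process at each grid time with probability $1-\chi$, and at time $t'$ at the latest. Until $\zeta^a$, every coordinate stays in $[-\sqrt{2h},1+\sqrt{2h}]$. Apply Dynkin's formula to $(x_j+\sqrt{2h})(1+\sqrt{2h}-x_j)$, using (6.2), and then to $g$. This gives
$$|u^a-g|(s,x)\le C\,\mathbb E_{s,x}(\zeta^a-s)\le C\big(\operatorname{dist}(x,\partial D)+\sqrt h\big),\qquad x\in\bar D.\tag{6.4}$$

The average $\bar u=h^{-1}\int_0^hu^a\,da$ is a test function. The quantity $(\partial_t+\mathcal L_t)\bar u$ is $h^{-1}$ times the jump at time $t$ of the $u^a$ whose grid contains $t$. By (6.4), it is $O(h^{-1/2})$ on the layer $D_h=D\setminus[h,1-h]^d$. It vanishes on the rest of $D$.

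By (6.2), $-L_t\frac{x}{x+h}$ is positive, and is at least $c/h$ on $[0,h]$. Use this function and its mirror image in (6.3), multiplied by decreasing cutoffs in time. We obtain
$$\int_0^{t'}\omega_t(D_h)\,dt\le Ch(B+eh^{-6}).$$
Now (6.3) for $\bar u$, together with (6.4) on $\partial D$, gives
$$|\mathrm{Snk}(g)-\mathrm{Src}(\bar u)|\le C(\sqrt h\,B+eh^{-12}).$$

Applied to the process started from one point, this shows $|u_g-\bar u|\le C\sqrt h$. Since $\bar u$ is $Ch^{-4}$-Lipschitz, $u_g$ is $1/9$-Hölder. Taking $h$ of order $(e/B)^{1/13}$ gives (ii) with exponent $1/26$.

A Hölder function $g$ can be extended and mollified at scale $r$, keeping it zero for $t\ge t'$. The uniform error is $O(r^\alpha\|g\|_{(\alpha)})$ and the $C^8$-norm is $O(r^{-8}\|g\|_{(\alpha)})$. Optimizing in $r$ proves (i) and (ii).

If $e=0$, then by (ii) the flow has the same sink as the killed process. For smooth $\psi$, apply (6.3) to both flows with $\Phi_s=\int_s^{t'}P^{\otimes d}_{s,r}\psi_r\,dr$. This gives (iii). ∎

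Write $\mathbb P$ for the law of the one-dimensional process started from $\rho_0$ at time $0$. By (6.1) and Lemma 6.2, on $[0,t_*)$ the measure $K$ is the law of $(\zeta,x_\zeta)$, and $\rho_t$ is the law of $x_t$ on $\{\zeta>t\}$. The latter holds for every $t$, because the stopped laws are right-continuous in $t$.

**Lemma 6.3.** *Let $\ell$ and $\eta$ be small, $s+\ell\le t_*$ and $y\in I$.*

*(a) $\mathbb P_{s,y}(\zeta>s+\ell)\le Cy/\ell$ and $\mathbb P_{s,y}(\zeta\le s+\ell,\ x_\zeta=1)\le y$.*

*(b) If $y\le\ell^2$, then $\mathbb E_{s,y}[\zeta-s;\ \zeta\le s+\ell,\ x_\zeta=0]\ge cy/\log(1/\ell)$.*

*(c) If $r\ge\ell$ and $\delta=r\log(1/\ell)$, then $\mathbb P_{s,y}(\zeta\le s+r,\ x_\zeta=0)\le C\delta^2/(y+\delta)^2$. In particular, $K^0[s,s+\ell]\le C\ell\log(1/\ell)$.*

*(d) For $A\ge1$, the set $G=\{t\le t_*:M_t(\eta)\le A\}$ satisfies $K^0(G)\le CA^2/\log(1/\eta)$.*

*Proof.* (a) Apply Dynkin's formula to $x(1-x)$ and to $x$.

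(b) Put $\delta=\ell^2$ and $\Lambda=\mathbb E_{s,y}[(\zeta-s)\wedge\delta]$. Dynkin's formula for $x/(x+\delta)$ gives
$$\frac y{2\delta}\le\mathbb P_{s,y}(\zeta>s+\delta)+y+\frac{C\log(1/\delta)}\delta\Lambda\le y+\frac{C\log(1/\delta)}\delta\Lambda .$$
Thus $\Lambda\ge cy/\log(1/\ell)$. By (a), the expectation in (b) is at least $\Lambda-\delta(Cy/\ell+y)$.

(c) Differentiating (6.2) in $\delta$ gives $L_t(x+\delta)^{-2}\le3\delta^{-1}M_t(\delta)(x+\delta)^{-2}$ on $[0,1]$. Also $rM_t(\delta)/\delta\le C$. Apply optional stopping to the resulting supermartingale. For the last claim, take $r=\ell$ and integrate against $\rho_s$.

(d) Let $t\in G$, and solve $\dot\eta_u=M_u(\eta_u)$ with $\eta_t=\eta$. Equation (6.1) for $(x+\eta_u)^{-1}$ gives
$$M_u(\eta_u)+\int_t^u\frac{K^0(du')}{\eta_{u'}}\le A.$$
Hence $\eta_u\le\eta+A(u-t)$, and so $\int_t^{t_*}K^0(du)/(\eta+u-t)\le A^2$. Therefore
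$$\iint_{G\times G}\frac{K^0(dt)K^0(du)}{\eta+|u-t|}\le2A^2K^0(G).$$
For $r\le1$, the Cauchy–Schwarz inequality shows that the pairs in $G\times G$ with $|u-t|\le r$ have mass at least $crK^0(G)^2$. The double integral is thus at least $cK^0(G)^2\log(1/\eta)$. ∎

### Perturbation of the noise

Let $\tilde S$ be a free copy of $S$, and let $0<\epsilon\le1/2$. Let $S'$ agree with $S$ up to the new time origin, and afterwards put
$$dS'=(1-\epsilon)\,dS+\sqrt{1-(1-\epsilon)^2}\,d\tilde S .$$
Then $S'$ is a free Brownian motion, and $(S,S')$ has the same distribution as $(S',S)$.

Since $X_t\in W^*(S)$, we may let $X'_t$ be its image under the isomorphism that sends $S$ to $S'$. This is where the hypothesis on the filtration is used. Put $V(t)=\frac12\|X_t-X'_t\|_2^2$. Approximating $X_{t_*}$ in $L^2$ by polynomials in $S$ shows that
$$V(t_*)\to0\qquad\text{as }\epsilon\to0.\tag{6.5}$$

Let $\pi_t$ be the symmetric probability measure on $[0,1]^2$ with $\pi_t(f\otimes g)=\varphi(f(X_t)g(X'_t))$. Let $\pi^\circ_t$ be its restriction to $I^2$. Define
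$$\sigma_t(dy)=\pi_t(\{0,1\}\times dy)\ \text{ on }I,\qquad\tilde\sigma_t=\sigma_t+\epsilon\rho_t,\qquad\omega_t=\tfrac12(x-y)^2\pi^\circ_t .$$
Both marginals of $\pi_t^\circ$ equal $\rho_t-\sigma_t$, and $\pi_0$ lives on the diagonal.

The Itô isometry gives $\dot V=m_t^2-(1-\epsilon)(m_t-|\sigma_t|)^2$. Hence $V$ is increasing and
$$c\int_0^t|\tilde\sigma_s|\,ds\le V(t)\le C\int_0^t|\tilde\sigma_s|\,ds,\qquad t\le t_*.\tag{6.6}$$

**Lemma 6.4.** *There is a finite positive measure $\mathcal K$ on $[0,t_*]\times\partial(I^2)$ such that the following hold for $t_1\le t'\le t_*$.*

*(i) $\sigma$ is a flow with error $0$, whose source is the $(t,y)$-marginal of the restriction of $\mathcal K$ to $\{y\in I\}$.*

*(ii) $\omega$ is a flow with*
$$\mathrm{Src}=\tfrac12(\tilde\sigma_t\otimes\rho_t+\rho_t\otimes\tilde\sigma_t)\,dt,\qquad\mathrm{Snk}=\tfrac12(x-y)^2\mathcal K .$$
*Its error is at most $CV(t')^{4/3}$, and $|\mathrm{Src}|+|\mathrm{Snk}|\le CV(t')$.*

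*Proof.* Write $F[x,x';y,y']$ for the divided difference of $F$ in both variables. For measures on $[0,1]^2$, put
$$\langle\lambda,\lambda'\rangle_F=\iint F[x,x';y,y']\,\lambda(dx,dy)\,\lambda'(dx',dy').$$
Itô's formula gives, first for products of polynomials and then for $F\in C^2$,
$$\frac d{dt}\pi_t(F)=\pi_t\big(1_I(x)L^x_tF+1_I(y)L^y_tF\big)+(1-\epsilon)\langle\pi^\circ_t,\pi^\circ_t\rangle_F.\tag{6.7}$$
The last term is the covariation of the two martingale parts.

*Construction of $\mathcal K$.* Let $\chi_n(x)=\log(1+nx(1-x))/\log n$ for $n\ge2$. This function is concave, vanishes at $0$ and $1$, is at most $1$, and tends to $1$ on $I$. With $a>0$ defined by $a(1+a)=1/n$,
$$\chi_n(x)=1+\frac{\log(x+a)+\log(1+a-x)}{\log n}.$$
By Lemma 6.1, $L_t\chi_n\to0$ locally uniformly on $I$. Moreover,
$$\iint\chi_n[x,x']^2\rho_t(dx)\rho_t(dx')\le\frac C{\log^2n}\int_a^{1+a}\frac{du}u\int_0^\infty\frac{\log^2w}{(1-w)^2}\,dw\le\frac C{\log n}.\tag{6.8}$$

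The measures
$$-\big(\chi_n(y)L_t\chi_n(x)+\chi_n(x)L_t\chi_n(y)\big)\,\pi^\circ_t\,dt$$
are positive, and by (6.1) they have mass at most $2$. Let $\mathcal K$ be a weak limit point. It is carried by $[0,t_*]\times\partial(I^2)$.

Apply (6.7) to $\chi_n(x)\chi_n(y)F_t(x,y)$, where $F$ is a test function, and expand by the Leibniz rule for divided differences. The terms containing a first divided difference of $\chi_n$ tend to zero, by (6.8) and the Cauchy–Schwarz inequality. In the limit,
$$\mathcal K(F)=\pi_0(F_0)+\int\Big(\pi^\circ_t(\partial_tF+\mathcal L_tF)+(1-\epsilon)\langle\pi^\circ_t,\pi^\circ_t\rangle_{F_t}\Big)dt.\tag{6.9}$$

*Proof of (i).* Take $F=f(t,y)$ in (6.9), and subtract the result from (6.1).

*Proof of (ii).* Take $F=\frac12(x-y)^2\Phi$, so that $\pi_0(F_0)=0$. We suppress $t$. Let $\hat\rho$ be the copy of $\rho$ on the diagonal, and put $\Theta=\hat\rho-\pi^\circ$. By the symmetry of $\pi^\circ$,
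$$\Theta(H)=\int H(x,x)\,\sigma(dx)+\int H[x,y;x,y]\,\omega(dx,dy).$$
Hence $|\Theta(H)|\le(|\sigma|+|\omega|)\|H\|_{C^2}$. Also $\langle\hat\rho,\hat\rho\rangle_F=-\rho\otimes\rho(\Phi)$. It follows that
$$(1-\epsilon)\langle\pi^\circ,\pi^\circ\rangle_F=2\langle\pi^\circ,\hat\rho\rangle_F+(1+\epsilon)\,\rho\otimes\rho(\Phi)+O\big((|\sigma|+|\omega|+\epsilon)^2\|\Phi\|_{C^6}\big).$$

We next use the identity
$$\begin{aligned}&F[x,x,w;y]+F[x;y,y,w]+2F[x,w;y,w]\\&\qquad=\tfrac12(x-y)^2\big(\Phi[x,x,w;y]+\Phi[x;y,y,w]\big)-\tfrac12\big(\Phi(x,w)+\Phi(w,y)\big).\end{aligned}$$
It is checked by comparing the coefficients of $\Phi(x,y)$, $\Phi(x,w)$, $\Phi(w,y)$, $\partial_x\Phi(x,y)$ and $\partial_y\Phi(x,y)$. Integrating against $\pi^\circ(dx,dy)\rho(dw)$ gives
$$\pi^\circ(\mathcal LF)+2\langle\pi^\circ,\hat\rho\rangle_F=\omega(\mathcal L\Phi)-\rho\otimes\rho(\Phi)+\tfrac12(\sigma\otimes\rho+\rho\otimes\sigma)(\Phi).$$
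So (6.9) becomes (6.3), with the stated source and sink, and with error $C\int_0^{t'}(|\sigma_t|+|\omega_t|+\epsilon)^2dt$.

Write $V=V(t')$. We have $|\omega_t|\le V$, and $\epsilon\le CV$ by (6.6), since $t'\ge t_1$. The density bound and Chebyshev's inequality give $|\sigma_t|\le C\delta+2V/\delta^2$ for every $\delta>0$. Thus $|\sigma_t|\le CV^{1/3}$. Together with (6.6), this bounds the error by $CV^{4/3}$.

By (6.6), the source has mass at most $CV$. Testing with functions of time alone gives the same bound for the positive sink. ∎

### A renewal inequality

Fix $t'\in[t_1,t_*]$. Let $\nu$ be the measure on $[0,t')\times\{0,1\}$ that describes the exit of particles emitted from $\tilde\sigma$:
$$\nu(g)=\int_0^{t'}ds\int\tilde\sigma_s(dx)\,\mathbb E_{s,x}g(\zeta,x_\zeta).$$
Put $\nu^0=\nu(\cdot\times\{0\})$. By (6.6), $|\nu|\le C$. For $0<\eta<1$ and $b\in\{0,1\}$, define
$$\mathcal R\phi(s,b)=\mathbb E\Big[\frac{(\zeta-s)_+\,\phi(\zeta)}{(|x_s-b|+\eta)^2};\ x_\zeta=0\Big].$$

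**Lemma 6.5.** *There is $\gamma\in(0,1)$ such that every $\frac12$-Hölder function $\phi\ge0$ that vanishes for $t\ge t'$ satisfies*
$$\nu^0(\phi)\ge\nu(\mathcal R\phi)-C\eta^{-3}\|\phi\|_{(1/2)}V(t')^{1+\gamma}.$$

*Proof.* Let $H(s,y)=\mathbb E_{s,y}[(\zeta-s)\phi(\zeta);\ x_\zeta=0]$. It vanishes for $y\in\{0,1\}$, and it is Hölder by Lemma 6.2(i). Since $\tilde\sigma\ge\sigma$, Lemma 6.4(i), Lemma 6.2(iii) and the Markov property give
$$\nu^0(\phi)\ge\int H(s,y)\,\mathcal K(ds,dx,dy).$$

On $\partial(I^2)$ put $g(s,x,y)=H(s,y)/(|x-y|+\eta)^2$. Its Hölder norm, for the same exponent as $H$, is at most $C\eta^{-3}\|\phi\|_{(1/2)}$. Since $(x-y)^2g\le H$, the last integral is at least $2\,\mathrm{Snk}(g)$ for the flow $\omega$.

By Lemmas 6.2(ii) and 6.4(ii), this equals $2\,\mathrm{Src}(u_g)$ up to the stated error. Finally,
$$2\,\mathrm{Src}(u_g)\ge\int_0^{t'}(\tilde\sigma_s\otimes\rho_s)(u_g)\,ds=\int\nu(dr,db)\int\rho_r(dy)\,g(r,b,y)=\nu(\mathcal R\phi).$$
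For the first equality, note that $g$ vanishes unless the second particle is still in $I$ when the first exits. The second particle is independent of the first, and at time $r$ its distribution on $I$ is $\rho_r$. ∎

### Amplification

For small $v>0$, put $\theta(v)=(\log\log(1/v))^{-2}$.

**Proposition 6.1.** *There are $v_0,\beta>0$, independent of $\epsilon$, with the following property. If $t_1\le t<t'\le t_*$, $v=V(t)\le v_0$ and $K^0(t,t']=\theta(v)$, then $V(t')\ge v^{1-\beta}$.*

*Proof.* Take $\beta=\gamma/3$, and suppose that $V(t')<v^{1-\beta}$. Put
$$\lambda=\log\frac1v,\quad\theta=\theta(v),\quad n=\lceil\lambda\log^3\lambda\rceil,\quad\ell=\frac1n,\quad\eta=\exp(-\sqrt n),\quad A=n^{1/8}.$$
All asymptotic statements refer to $v\to0$, uniformly in $\epsilon$, $t$ and $t'$. Both $n$ and $1/\eta$ are $v^{-o(1)}$.

*Step 1: windows.* Let $G$ be as in Lemma 6.3(d), so that $K^0(G)\le Cn^{-1/4}=o(\theta)$. Divide $[t,t']$ into intervals of length $\ell$. Call an interval $J$ *rich* if
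$$K^0(J\setminus G)\ge\frac{\theta\ell}{4t_*+4}.$$
The rich intervals carry $K^0$-mass at least $\theta/2$. By Lemma 6.3(c), each carries at most $C\ell\log n$. So we can choose rich intervals $J_0<J_1<\dots<J_{j_*}$, at distance at least $10\ell$ from each other and from $t'$, with
$$c\lambda\le c\,\theta n/\log n\le j_*\le t_*n .$$
Let $r_i$ be the distance between the left endpoints of $J_{i-1}$ and $J_i$.

By (6.1) and Lemma 6.1, the function $s\mapsto M_s(\eta)$ is $\frac12$-Hölder with norm at most $C\eta^{-3}$. For $i\ge1$ we can therefore choose $\phi_i$ and $\psi_i$ with values in $[0,1]$ and $\frac12$-Hölder norms at most $C\eta^{-3}$, as follows.

- $\phi_i$ equals $1$ within distance $2\ell$ of $J_i$, and vanishes beyond distance $3\ell$.
- $\psi_i$ equals $1$ on $J_i\setminus G$. It vanishes beyond distance $\ell$ from $J_i$, and wherever $M_s(\eta)\le A/2$.

For these functions the error in Lemma 6.5 is at most
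$$\mathcal E=C\eta^{-6}V(t')^{1+\gamma}\le v^{1+\beta-o(1)}.$$
Put $\nu_i=\nu^0(\phi_i)$.

*Step 2: gain within a window.* If $\psi_i(s)>0$, then $\phi_i=1$ on $[s,s+\ell]$. Lemma 6.3(b) and the density bound give
$$\mathcal R\phi_i(s,0)\ge\frac c{\log n}\int_0^{\ell^2}\frac{y\,\rho_s(dy)}{(y+\eta)^2}\ge\frac c{\log n}\big(M_s(\eta)-C\log n\big)\ge\frac{cA}{\log n}.$$
By Lemma 6.5,
$$\nu_i\ge\frac{cA}{\log n}\,\nu^0(\psi_i)-\mathcal E.\tag{6.10}$$

*Step 3: loss between windows.* Let $i\ge2$ and $\phi_{i-1}(s)>0$. Then $J_i\subset[s+\ell,s+2r_i]$. Put $\delta=2r_i\log n$. By Lemma 6.3(c) and the density bound,
$$\mathbb P(\zeta\in J_i,\ x_\zeta=0,\ x_s>y_0)\le C\delta^2/y_0 .$$
Choose $y_0=C'\delta^2/(\theta\ell)$, with $C'$ so large that this is at most $K^0(J_i\setminus G)/2$ and $y_0\ge\eta$. Then
$$\mathcal R\psi_i(s,0)\ge\ell\cdot\frac{c\,\theta\ell}{y_0^2}\ge c\,\theta^3(nr_i\log n)^{-4}.$$
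Apply Lemma 6.5 to $\psi_i$ and combine it with (6.10). Since $A=n^{1/8}$ and $\theta\ge(\log n)^{-2}$, we obtain
$$\nu_i\ge n^{1/10}(nr_i)^{-4}\,\nu_{i-1}-n\mathcal E,\qquad i\ge2.\tag{6.11}$$

*Step 4: the first window.* Choose $u_0\in J_0\setminus G$, and put $u_1=u_0+\eta^7$ and $t''=u_1+\ell$. For $u\in[u_0,u_1]$, Hölder continuity gives $M_u(\eta)\ge A/2$. Hence
$$\rho_u(0,\ell^2]\ge\eta\,(A/2-C\log n)\ge\eta .$$

Fix $s\le t$ and $x\in I$, and let $p=\mathbb P_{s,x}(\zeta\le t'')$. By Lemma 6.3(a), for each $u\in[u_0,u_1]$ the event $\{\zeta\le u\}\cup\{x_u\le2\ell^2\}$ has probability at most $2p$.

The function $f(y)=(2\ell^2-y)_+^3$ is convex, so $L_uf\ge0$. For $y\in(2\ell^2,1)$ we have $L_uf(y)\ge\rho_u(f)\ge\ell^6\eta$. Dynkin's formula on $[u_0,u_1]$ gives
$$16\,\ell^6p\ge\mathbb E_{s,x}f(x_{u_1\wedge\zeta})\ge(1-2p)\,\ell^6\eta^8 .$$
So $p\ge c\eta^8$. By (6.6), $\nu([0,t'']\times\{0,1\})\ge c\eta^8v$.

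For $s\le t''$ and both values of $b$, we have $\mathcal R\phi_1(s,b)\ge\ell K^0(J_1)/4$. Lemma 6.5 now gives
$$\nu_1\ge c\,\theta\ell^2\eta^8v-\mathcal E\ge v^{1+o(1)}.\tag{6.12}$$

*Step 5: iteration.* Let $\Pi_k=\prod_{i=2}^{k+1}n^{1/10}(nr_i)^{-4}$ and $k_0=t_*n^{39/40}$. Since $\sum r_i\le t_*$, the inequality of arithmetic and geometric means gives
$$\Pi_k\ge(k/k_0)^{4k}\ge\exp(-2k_0)=v^{o(1)}.$$
For the last product it gives $\Pi_{j_*-1}\ge\exp(c\lambda\log\lambda)\ge v^{-2}$. From (6.11) and (6.12),
$$\nu_{j_*}\ge\Pi_{j_*-1}\big(\nu_1-j_*n\,\mathcal E\exp(2k_0)\big)\ge v^{-1+o(1)}.$$
For small $v$ this contradicts $|\nu|\le C$. ∎

### Completion of the proof

Choose $v_1\le v_0$, independent of $\epsilon$, so small that
$$\sum_{i\ge0}\big(\log\log(1/v_1)+i\beta\big)^{-2}<K^0(t_1,t_*].\tag{6.13}$$
By (6.5), we can choose $\epsilon>0$ with $V(t_*)\le v_1$. By (6.6), $V(t_1)>0$.

Starting from $t_1$, choose $t_{j+1}\le t_*$ with $K^0(t_j,t_{j+1}]=\theta(V(t_j))$ for as long as this is possible. By Proposition 6.1, each step lowers $\log\log(1/V(t_j))$ by at least $\beta$. This quantity never falls below $\log\log(1/v_1)$. So the construction ends at some $t_J$, and there $K^0(t_J,t_*]<\theta(V(t_J))$. Therefore
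$$K^0(t_1,t_*]\le\sum_{j\le J}\theta(V(t_j))\le\sum_{i\ge0}\big(\log\log(1/v_1)+i\beta\big)^{-2}.$$
This contradicts (6.13) and proves Theorem 4.3. ∎

## 7. Some examples

**Example 7.1.** Let $\mu=(\delta_{-1}+\delta_1)/2$, and let the summands be as in Theorem 4.2. By Theorem 4.2, $\mu$ is a limit law of normalized stopped sums in their own filtration. By Theorem 4.1, it is embedded in the ultrapower, with $\int_0^\infty\varphi(q_t)^2dt=1$. By Theorem 4.3, it is not embedded by any stopping time of $(\mathcal F_t)$. For classical Brownian motion, the exit time from $(-1,1)$ embeds it.

**Example 7.2.** Classically, an initial law can be carried to any law that dominates it in the convex order. This fails in the free case, in every filtration.

Let $X_0\in\mathcal A_0$ be uniform on $\{\pm2\}$, and let $\mu$ be uniform on $\{\pm1,\pm3\}$. Suppose that $X=X_0+S_T$ has law $\mu$, and put $p=1_{\{2\}}(X_0)$. Then
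$$\varphi((2p-1)X)=\varphi((2p-1)X_0)=2=\varphi(|X|).$$
This forces $(2p-1)X=|X|$, so $X$ commutes with $p$. By (2.1),
$$0=\|pX(1-p)\|_2^2=\int_0^\infty\varphi(pq_t)\,\varphi((1-p)q_t)\,dt .$$
Both factors are non-increasing, so one of them vanishes for all $t>0$. Then $X$ has an atom at $2$ or at $-2$, which is a contradiction. The constructions of [Dub68] and its successors rely on exactly this kind of step.
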